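# Coefficient Thresholding and a Geometric-Mean Law for Selecting Convex Regions in Scalar-on-Image Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighboring voxels of an image are nearly collinear, and active regions are often modeled as discs or other convex sets. We ask how large the coefficient threshold must be for such a region to be selected exactly. We consider Gaussian images with known covariance in dimension $d\ge2$, a bounded signal-to-noise ratio, and errors that need no moments. For stationary images, a polynomial-time peeling procedure recovers the convex hull of the support once the squared threshold exceeds a constant times the *geometric* mean of the Wiener error spectrum. If the spectrum is regular and the parameter space contains regions of polynomial size, this is minimax optimal up to constants, while arbitrary supports require the *arithmetic* mean. We also treat the Gaussian process design of Liu et al. (2021) on a refining grid of $p$ voxels, with polynomially bounded parameters and room for full-size regions. There the logarithm of the critical sample size has order $(p\log p)^{1/(d+1)}\log p$ for convex regions and $p^{1/d}\log p$ for arbitrary supports.

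***Keywords:*** Exact variable selection; Mahler measure; Minimax lower bound; Scalar-on-image regression; Thresholded parameter space.

## 1 Introduction

The theory of exact variable selection rests on conditions that keep predictors apart. The Lasso needs the irrepresentable condition (Zhao and Yu, 2006), and nonconvex penalties replace it by restricted strong convexity (Loh and Wainwright, 2017). When every sparse support is allowed, some such condition is unavoidable. The optimal sample size is then governed by the smallest conditional variance of one set of predictors given another (Wainwright, 2009; Gao and Aragam, 2025). In a smooth image, a voxel is almost determined by its neighbors, and this variance is extremely small.

Motivated by fMRI, Liu et al. (2021) proposed robust regression with coefficient thresholding, building on Fan and Lv (2013) and Kang et al. (2018). Their coefficient vectors lie in a Euclidean ball, and each entry is either zero or at least $\eta$ in magnitude. Their theory assumes a covariance matrix with eigenvalues bounded away from zero. Their Models 7 and 8 lie far outside this assumption: the image has a Gaussian kernel, and the active region is a disc. This raises a question that, to our knowledge, has not been studied. *How much dependence can coefficient thresholding tolerate when the active region is convex?*

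It tolerates far more than conditional variances suggest. A voxel at a vertex of the set of candidates has competitors on one side only, so estimating its coefficient resembles extrapolation rather than interpolation. Because of the gap $(0,\eta)$, a vertex found to be small is known to be exactly zero. It can be deleted at no cost, which exposes new vertices.

Let $n$ be the sample size, $p$ the number of voxels, $r$ the radius of the ball, $\sigma$ the noise scale, and $f$ the spectral density of a stationary Gaussian image. Put $F=r^{-2}+nf/(\sigma^2\log p)$. We assume that the covariance is known, that the signal-to-noise ratio is bounded, and that $n\ge C\log p$. We prove that

1. peeling recovers the convex hull of the support if $\eta^2\ge C\exp\int\log(1/F)$, even when $f$ vanishes on a set of positive measure;
2. under Lipschitz and size conditions, no method selects convex regions below a constant multiple of this level, and arbitrary supports require $\eta^2$ of order $\int 1/F$;
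3. the gap can be very large. For images band-limited to a fraction $\phi$ of the frequencies, with $n$ a power of $p$, the critical $\eta/r$ has order $(\log p/n)^{\phi/2}$ for convex regions and is $n^{-o(1)}$ for arbitrary supports.

For the nonstationary kernel of Liu et al. (2021), we determine the order of the logarithm of both critical sample sizes as the grid is refined.

Several ingredients are classical. The two means appear in Kolmogorov's interpolation formula and in the prediction formula of Szegő, which Helson and Lowdenslager (1958) extended to lattice half-spaces. They also separate linear from decision-feedback equalizers (Cioffi et al., 1995), the closest precedent for our algorithm. There every symbol comes from a finite alphabet and can be subtracted once decided. Here only zeros can be subtracted, and geometry dictates the order of the decisions.

Goldenshluger and Zeevi (2006) estimate convex boundaries from blurred data in a continuous model, where exact voxel selection does not arise. The exponent $1/(d+1)$ occurs in the reconstruction of arrays from subarrays (Kós et al., 2009; Zhong and Zhang, 2024). Those papers construct a polynomial that peaks at *some* point of a lattice set. We need a noise-stable bound at *every* vertex.

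Section 2 presents the model and the procedure. Section 3 gives the upper and lower bounds, Section 4 applies them to smooth images, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 The Thresholded Parameter Space

Let $V=\{1,\dots,m\}^d$ with $d,m\ge2$, and let $p=m^d$. We observe $n$ independent copies of $(x,y)$, where $x\in\mathbb R^V$ and $y=x^T\beta+\varepsilon$. The coefficient vector lies in

$$
\mathcal B(\eta,r)=\{\beta:\ \|\beta\|_2\le r,\ \text{and } \beta_j=0 \text{ or } |\beta_j|\ge\eta \text{ for each } j\}.
$$

This is the thresholded space of Liu et al. (2021) without its cap on sparsity. Write $S$ for the support of $\beta$ and $H=V\cap\operatorname{conv}(S)$ for its *hull*. The support is *convex* if $S=H$. A *vertex* of a finite set is an extreme point of its convex hull. Put $\|v\|_\Sigma^2=v^T\Sigma v$.

**Assumption 1.**

(a) $x\sim N(0,\Sigma)$, and $\Sigma$ is known.

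(b) $\varepsilon$ is independent of $x$, and $\mathbb P(|\varepsilon|\le\sigma)\ge1/2$.

(c) $r^2\lambda_{\max}(\Sigma)\le\sigma^2$.

Part (b) needs neither symmetry nor moments. Part (c) bounds the signal-to-noise ratio and can always be arranged by enlarging $\sigma$. There is no lower bound on the eigenvalues of $\Sigma$.

A class of coefficient vectors is *selectable* if some estimator returns $S$ with probability at least $2/3$, for every member of the class and every error law satisfying (b). The estimator may use $\Sigma,\eta,r,\sigma$. Let $\eta^*_{\rm all}$ be the infimum of the $\eta$ for which $\mathcal B(\eta,r)$ is selectable. Let $\eta^*_{\rm cvx}$ be the same infimum for the subclass with convex supports. For fixed $\eta$, let $n^*_{\rm all}$ and $n^*_{\rm cvx}$ be the least sample sizes at which these classes are selectable.

### 2.2 The Proposed Method

Let $\psi(a)=a(1+a^2/\sigma^2)^{-1/2}$ be the derivative of the pseudo Huber loss, and put

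$$
\hat\mu=\frac1n\sum_{i=1}^n\psi(y_i)x_i,\qquad \hat b=\frac1n\sum_{i=1}^n\psi'(y_i),\qquad t=\frac{n}{\sigma^2\log p},\qquad T=r^{-2}I+t\Sigma .
$$

By Stein's identity, $\hat\mu/\hat b$ estimates $\Sigma\beta$ (Brillinger, 1982). For $A\subseteq V$, let $T_A$ be the corresponding principal submatrix of $T$, and define the robust ridge estimator

$$
\tilde\beta^A=(t/\hat b)\,T_A^{-1}\hat\mu_A .
$$

> **Algorithm 1 (peeling by coefficient thresholding).** Start from $A=V$. Compute $\tilde\beta^A$ and delete every vertex $j$ of $A$ with $|\tilde\beta^A_j|<\eta/2$. Repeat until nothing is deleted, and return $A$.

There are at most $p$ rounds. Each solves one linear system and finds the vertices by linear programming.

**Remark 1.** Only vertices are ever thresholded. The other entries of $\tilde\beta^A$ may be very inaccurate, and they are never used.

## 3 Theoretical Properties

### 3.1 Connection with Prediction Theory

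The accuracy of $\tilde\beta^A_j$ is measured by

$$
\mathcal E(A,j)=(T_A^{-1})_{jj}=\max\{v_j^2:\ \operatorname{supp}v\subseteq A,\ v^TTv\le1\},
$$

a squared modulus of continuity in the sense of Donoho (1994).

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Suppose Assumption 1 holds, $n\ge C_0\log p$, and $\beta\in\mathcal B(\eta,r)$.*

*(a) If $\eta^2\ge C_0\,\mathcal E(A,j)$ for every $A\subseteq V$ and every vertex $j$ of $A$, then Algorithm 1 returns $H$ with probability at least $1-1/p$.*

*(b) If $\eta^2\ge C_0\max_j\mathcal E(V,j)$, then $\{j:|\tilde\beta^V_j|\ge\eta/2\}=S$ with probability at least $1-1/p$.*

Below, $\int$ denotes integration over the torus $\mathbb T^d$ with total mass one, and $\hat v(\omega)=\sum_kv_ke^{\mathrm i\langle k,\omega\rangle}$. The next lemma is classical in substance (Helson and Lowdenslager, 1958; Mahler, 1962). What matters for us is that the bound in (a) is the same at every vertex of every set.

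**Lemma 1.** *Let $F$ be a measurable function on $\mathbb T^d$, bounded above and away from zero. Let $v$ be supported on a finite set $A\subset\mathbb Z^d$.*

*(a) If $j$ is a vertex of $A$, then $v_j^2\le\exp(-\int\log F)\int|\hat v|^2F$.*

*(b) For every $j$, $v_j^2\le(\int1/F)\int|\hat v|^2F$.*

### 3.2 Statistical Guarantee

The image is *stationary* if $\Sigma_{jk}=\int f(\omega)e^{\mathrm i\langle j-k,\omega\rangle}$ for a bounded even function $f\ge0$. In this case put

$$
F=r^{-2}+tf,\qquad \eta_{\rm geo}^2=\exp\int\log\frac1F,\qquad \eta_{\rm ari}^2=\int\frac1F .
$$

We call $1/F$ the Wiener error spectrum. Since $v^TTv=\int|\hat v|^2F$, Proposition 1 and Lemma 1 give the following result.

**Theorem 1.** *Suppose Assumption 1 holds, the image is stationary, $n\ge C_0\log p$, and $\beta\in\mathcal B(\eta,r)$.*

*(a) If $\eta^2\ge C_0\eta_{\rm geo}^2$, then Algorithm 1 returns $H$ with probability at least $1-1/p$. In particular, it selects every convex support exactly.*

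*(b) If $\eta^2\ge C_0\eta_{\rm ari}^2$, then thresholding $\tilde\beta^V$ at $\eta/2$ returns $S$ with probability at least $1-1/p$.*

**Remark 2.** The fitted coefficients of the hard-thresholded regression of Liu et al. (2021) lie in $\mathcal B(\eta,r)$. For any such estimator, good prediction implies recovery of the hull.

To see this, take any $t>0$ with $\eta^2>5\eta_{\rm geo}^2$. Let $\beta,\beta'\in\mathcal B(\eta,r)$ satisfy $\|\beta-\beta'\|_\Sigma^2\le1/t$. If their hulls differed, some vertex $j$ of $S\cup S'$ would lie in only one of the two supports. Then $v=\beta-\beta'$ would have $|v_j|\ge\eta$ and $v^TTv\le5$, contradicting Lemma 1(a).

### 3.3 Minimax Optimality

**Theorem 2.** *Fix $d\ge2$ and $\gamma\in(0,1]$, put $c_0=\gamma/(600d)$, and let $p\ge p_0(d,\gamma)$. Let the image be Gaussian and stationary, and let $\varepsilon\sim N(0,\sigma^2)$. Let $h\ge\log F$ be an even $B$-Lipschitz function on $\mathbb T^d$, and suppose that*

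$$
B\le p^{\gamma/\{2d(d+4)\}},\qquad r^2/\eta^2\ge p^\gamma. \tag{1}
$$

*(a) If $\eta^2\le c_0\exp(-\int h)$, then every estimator of $S$ errs with probability at least $1/2$ for some $\beta\in\mathcal B(\eta,r)$ with convex support.*

*(b) If $\eta^2\le c_0\int e^{-h}$, then every estimator of $S$ errs with probability at least $1/2$ for some $\beta\in\mathcal B(\eta,r)$. This holds even if $S$ is known to be a given cube with one voxel removed.*

The first condition in (1) keeps the range of dependence small relative to the region. The second says that $\mathcal B(\eta,r)$ has room for supports of size $p^\gamma$. Taking $h=\log F$ gives the law announced in the title.

**Corollary 1.** *Suppose Assumption 1 holds, the image is stationary, $n\ge C_0\log p$, and $p\ge p_0(d,\gamma)$. Suppose also that $\log F$ is $B$-Lipschitz with $B$ as in (1). Then, with constants depending only on $(d,\gamma)$,*

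$$
\eta^*_{\rm cvx}\asymp\eta_{\rm geo}\quad\text{if }\eta_{\rm geo}^2\le r^2p^{-\gamma},\qquad\qquad
\eta^*_{\rm all}\asymp\eta_{\rm ari}\quad\text{if }\eta_{\rm ari}^2\le r^2p^{-\gamma}.
$$

**Remark 3.** If $\log f$ is $B$-Lipschitz, then so is $\log F$, for every $n$. Theorem 2(b) explains why Algorithm 1 stops at the hull: locating a single interior hole already costs the arithmetic mean.

## 4 Application to Smooth Images

### 4.1 Stationary Images

Interpolating an image onto a finer grid confines its spectrum to a fraction of the available frequencies. For convex regions, this fraction becomes the exponent of the rate.

**Corollary 2.** *Fix $d\ge2$, $\phi\in(0,1)$ and $\alpha>0$. Let $f$ be the indicator of a centered cube of measure $\phi$ in $\mathbb T^d$, let $r=\sigma$, and let $n=\lceil p^\alpha\rceil$. As $p\to\infty$,*

$$
\eta^*_{\rm cvx}\asymp r\,(\log p/n)^{\phi/2},\qquad \eta^*_{\rm all}=r\,n^{-o(1)} .
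$$

For a Gaussian kernel of width $w$ voxels, convexity lowers the exponent of the sample size from quadratic to linear in $w$.

**Corollary 3.** *Let $d=2$, $\Sigma_{jk}=\exp\{-\|j-k\|^2/(2w^2)\}$, $r^2=\sigma^2/\|f\|_\infty$, and $\eta^2=r^2p^{-\gamma}$ with $\gamma\in(0,1]$ fixed. If $p\to\infty$ with $w^2/\log p\to\infty$ and $w\le p^{\gamma/50}$, then*

$$
\log n^*_{\rm cvx}\sim w\sqrt{4\pi\gamma\log p},\qquad \log n^*_{\rm all}\sim\pi^2w^2 .
$$

### 4.2 Gaussian Process Regression on a Refining Grid

Let $s_j$, $j\in V$, be the equispaced grid on $[-1,1]^d$, and let

$$
\Sigma_{jk}=\exp(-\|s_j\|^2-\|s_k\|^2-\kappa\|s_j-s_k\|^2). \tag{2}
$$

Models 7 and 8 of Liu et al. (2021) have $d=2$, with $\kappa=10$ and $\kappa=5$. The range of dependence is now comparable to the whole image, so Theorem 2 does not apply.

**Theorem 3.** *Fix $d\ge2$ and $\kappa,\nu>0$. Suppose Assumption 1(a)–(b) holds with $\sigma=1$ and covariance (2). Suppose that $\eta\ge p^{-\nu}$ and $2\sqrt p\,\eta\le r\le p^\nu$. For large $p$, with constants depending only on $(d,\kappa,\nu)$,*

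$$
\log n^*_{\rm cvx}\asymp(p\log p)^{1/(d+1)}\log p,\qquad \log n^*_{\rm all}\asymp p^{1/d}\log p .
$$

*The first upper bound is attained by Algorithm 1 with $\sigma$ replaced by $\max(1,r\sqrt p)$, which returns $H$ with probability at least $1-1/p$ for each $\beta\in\mathcal B(\eta,r)$. Both lower bounds hold even for nonnegative coefficients and Gaussian errors.*

**Remark 4.** Both sample sizes grow faster than any power of $p$. Thus, for this kernel, no method can select all convex regions exactly on fine grids from polynomially many subjects.

## 5 Conclusion

For stationary Gaussian images, under the conditions of Corollary 1, the critical squared threshold is the geometric mean of the Wiener error spectrum for convex regions and its arithmetic mean for arbitrary supports. The first is attained by thresholding coefficients only at the vertices of a shrinking candidate set.

Our procedure uses the image covariance, and we do not claim that the penalized estimator of Liu et al. (2021) attains the same level. It would be useful to allow an estimated covariance and to find the sharp constant in Corollary 1.

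## Appendix: Proofs

The constants $C,c>0$ may change from line to line. They are absolute in A.2, and elsewhere depend only on the parameters fixed in the statement being proved.

### A.1 Proof of Lemma 1

(a) We may assume $v_j\ne0$. Since $j$ is a vertex, there is $a\in\mathbb Z^d$ with $\langle a,k-j\rangle\ge1$ for all $k\in A\setminus\{j\}$. For each $\omega$,

$$
P_\omega(\zeta)=\sum_kv_ke^{\mathrm i\langle k-j,\omega\rangle}\zeta^{\langle a,k-j\rangle}
$$

is a polynomial with $P_\omega(0)=v_j$ and $|P_\omega(e^{\mathrm i\theta})|=|\hat v(\omega+\theta a)|$. Subharmonicity of $\log|P_\omega|$ gives

$$
\log|v_j|\le\frac1{2\pi}\int_0^{2\pi}\log|\hat v(\omega+\theta a)|\,d\theta .
$$

Integrating over $\omega$ yields $\log|v_j|\le\int\log|\hat v|$. By Jensen's inequality,

$$
\log v_j^2+\int\log F\le\int\log(|\hat v|^2F)\le\log\int|\hat v|^2F .
$$

(b) Use $|v_j|\le\int|\hat v|$ and the Cauchy–Schwarz inequality. ∎

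### A.2 Proof of Proposition 1

*Step 1: one test.* Put $b=\mathbb E\psi'(y)$. By Assumption 1, $|y|\le2\sigma$ with probability at least $0.34$. Hence $b\ge0.34\cdot5^{-3/2}>1/40$. Since $0\le\psi'\le1$ and $n\ge C_0\log p$, Hoeffding's inequality gives $|b/\hat b-1|\le1/4$ with probability at least $1-2p^{-4}$. Stein's identity, applied conditionally on $\varepsilon$, gives $\mathbb E\hat\mu=b\Sigma\beta$.

Fix a deterministic set $A\supseteq S$ and $j\in A$, and write $\mathcal E=\mathcal E(A,j)$. Let $a=T_A^{-1}e_j$, extended by zeros. Then

$$
r^{-2}\|a\|_2^2+t\|a\|_\Sigma^2=\mathcal E .
$$

Because $S\subseteq A$, we have $a^TT\beta=\beta_j$. Therefore

$$
|t\,a^T\Sigma\beta-\beta_j|=r^{-2}|a^T\beta|\le\|a\|_2/r\le\sqrt{\mathcal E}.
$$

The variable $\psi(y)a^Tx$ is bounded in modulus by $\sigma|a^Tx|$, so its sub-Gaussian norm is at most $C\sigma\|a\|_\Sigma$. With probability at least $1-2p^{-4}$,

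$$
t\,|a^T(\hat\mu-b\Sigma\beta)|\le Ct\sigma\|a\|_\Sigma\sqrt{\log p/n}=C\sqrt t\,\|a\|_\Sigma\le C\sqrt{\mathcal E}.
$$

Since $\tilde\beta^A_j=t\,a^T\hat\mu/\hat b$, these bounds give

$$
|\tilde\beta_j^A-\beta_j|\le|\beta_j|/4+C\sqrt{\mathcal E}.
$$

If $\eta^2\ge C_0\mathcal E$ with $C_0$ large, the last term is less than $\eta/4$. The test $|\tilde\beta^A_j|\ge\eta/2$ then decides correctly whether $j\in S$, with probability at least $1-4p^{-4}$. A union bound with $A=V$ proves (b).

*Step 2: the error-free path.* Let $A_0=V$, and obtain $A_{k+1}$ from $A_k$ by deleting its vertices that are not in $S$. This sequence is deterministic, and every $A_k$ contains $S$.

If a vertex of $A_k$ lies in $\operatorname{conv}(S)$, then it is an extreme point of $\operatorname{conv}(S)$ and hence belongs to $S$. So no point of $H$ is ever deleted. When the sequence stops, all vertices lie in $S$, so $A_k\subseteq\operatorname{conv}(S)$. The final set is therefore $H$.

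The path involves at most $p^2$ tests. All are correct with probability at least $1-4p^{-2}\ge1-1/p$. On that event, Algorithm 1 follows the path by induction. ∎

### A.3 Proof of Theorem 2

We may take $B\ge1$. Write $z\succ0$ if the first nonzero coordinate of $z$ is positive.

**Lemma 2.** *There are an integer $L\le C_dB^{2+d/2}$ and real vectors $v^{(a)},v^{(b)}$, supported on $\{\|z\|_\infty\le L\}$ and equal to one at the origin, such that*

$$
\operatorname{supp}v^{(a)}\subseteq\{0\}\cup\{z\succ0\},\qquad
\int|\hat v^{(a)}|^2F\le7e^{\int h},\qquad
\int|\hat v^{(b)}|^2F\le\frac{67}{\int e^{-h}} .
$$

*Proof.* Convolve $h$ with a product of Jackson kernels. This gives a real even trigonometric polynomial $q=\sum_zq_ze^{\mathrm i\langle z,\omega\rangle}$ with frequencies $\|z\|_\infty\le k\le CB$, such that $q_0=\int h$ and $\|q-h\|_\infty\le1$. Its coefficients are real, and $F\le e^{q+1}$.

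Since $\|q-q_0\|_\infty\le CB$, Parseval's identity and the Cauchy–Schwarz inequality give $\sum_{z\ne0}|q_z|\le J$ for a positive integer $J\le CB^{1+d/2}$. Let $E$ be the Taylor polynomial of degree $10J$ of the exponential function. For complex $|\zeta|\le J$,

$$
|E(\zeta)-e^\zeta|\le e^J\frac{J^{10J}}{(10J)!}\le e^J(e/10)^{10J}\le\tfrac12|e^\zeta| .
$$

Put $L=10Jk$.

Let $q_+=\sum_{z\succ0}q_ze^{\mathrm i\langle z,\omega\rangle}$ and $\hat v^{(a)}=E(-q_+)$. The set $\{z\succ0\}$ is closed under addition. So $v^{(a)}$ has the stated support and equals one at the origin. Since $2\operatorname{Re}q_+=q-q_0$,

$$
|\hat v^{(a)}|^2F\le\tfrac94e^{q_0-q}e^{q+1}\le7e^{q_0}.
$$

Next let $\hat u=E(q_0-q)$, which lies between $\frac12e^{q_0-q}$ and $\frac32e^{q_0-q}$. Then

$$
u_0\ge\tfrac12e^{q_0}\int e^{-q},\qquad \int\hat u^2F\le\tfrac94e^{2q_0+1}\int e^{-q}.
$$

Thus $v^{(b)}=u/u_0$ satisfies $\int|\hat v^{(b)}|^2F\le9e/\int e^{-q}\le9e^2/\int e^{-h}$. ∎

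Take $v=v^{(a)}$ in case (a) and $v=v^{(b)}$ in case (b). In both cases $\eta^2\int|\hat v|^2F\le67c_0$. This gives

$$
\eta\|v\|_2\le r/2,\qquad n\eta^2\int|\hat v|^2f\le67c_0\,\sigma^2\log p. \tag{3}
$$

*The sites.* Put $K=L+1$, $M=\lceil p^{\gamma/(4d)}\rceil$, and $R=\{z\in\mathbb Z^d:\|z\|_\infty\le4KM\}$. By (1), the side of $R$ is at most $Cp^{\gamma/(2d)}$. For large $p$, a translate of $R$ therefore lies in $V$, and $\eta^2|R|\le r^2/4$. We identify $R$ with this translate, which is harmless by stationarity.

Define

$$
\lambda(z)=\sum_{k=1}^dK^{d-k}z_k,\qquad j^{(l)}=3l\,(e_{d-1}-Ke_d),\quad l=1,\dots,M .
$$

Then $\lambda(j^{(l)})=0$. Also $\lambda(z)\ge1$ whenever $z\succ0$ and $\|z\|_\infty\le L$. The translates $v^l=v(\cdot-j^{(l)})$ have disjoint supports inside $R$.

*Case (a).* Let $S_0=\{z\in R:\lambda(z)\ge1\}$, so that $\operatorname{supp}v^l\subseteq S_0\cup\{j^{(l)}\}$. Let $\beta^0$ have entries $\pm\eta$ on $S_0$ and zeros elsewhere. At points of $S_0$ where some $v^l$ is nonzero, give $\beta^0$ the sign of that $v^l$. Put $\beta^l=\beta^0+\eta v^l$.

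The support of $\beta^l$ is $S_0\cup\{j^{(l)}\}$. It is convex, because every lattice point of its convex hull other than $j^{(l)}$ lies in $R$ and has $\lambda>0$, hence $\lambda\ge1$.

*Case (b).* Let $\beta^0$ have entries $\pm\eta$ on all of $R$. Take the value $-\eta$ at each $j^{(l)}$, and choose the other signs as before. Then $\beta^l=\beta^0+\eta v^l$ has support $R\setminus\{j^{(l)}\}$.

*Conclusion.* In both cases, the nonzero entries of $\beta^l$ are at least $\eta$ in modulus, and $\|\beta^l\|_2\le r$ by (3). The $M$ supports are distinct. Let $P_l$ be the law of the sample under $\beta^l$. By (3),

$$
\mathrm{KL}(P_l\,\|\,P_0)=\frac{n\eta^2\|v^l\|_\Sigma^2}{2\sigma^2}\le\frac{67c_0}2\log p\le\frac14\log M .
$$

By Fano's inequality, the average error probability over $l=1,\dots,M$ is at least $3/4-\log2/\log M$. This is at least $1/2$ for large $p$. ∎

### A.4 Proofs of Corollaries 2 and 3

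*Corollary 2.* Let $\Omega$ be the cube and $\Lambda=1+n/\log p$. Then $\eta_{\rm geo}^2=r^2\Lambda^{-\phi}$. Take $B=\log^2\Lambda$ and

$$
h(\omega)=-2\log r+\{\log\Lambda-B\operatorname{dist}(\omega,\Omega)\}_+ .
$$

This function exceeds $\log F$ by at most $\log\Lambda$, and only on a set of measure $O(1/\log\Lambda)$. Hence

$$
\int h=\int\log F+O(1),\qquad \int e^{-h}\ge r^2\{1-\phi-o(1)\}.
$$

The bound on $B$ in (1) holds for every fixed $\gamma$ once $p$ is large. Theorem 1(a) and Theorem 2(a) with $\gamma=\min(1,\alpha\phi/2)$ give the first claim. Theorem 2(b) gives $\eta^*_{\rm all}\ge rp^{-\gamma/2}$ for every fixed $\gamma$ and large $p$. Trivially $\eta^*_{\rm all}\le r$. ∎

*Corollary 3.* By Poisson summation,

$$
f(\omega)=2\pi w^2\sum_{k\in\mathbb Z^2}e^{-w^2\|\omega+2\pi k\|^2/2}\asymp w^2e^{-w^2\|\omega\|^2/2}\quad\text{on }[-\pi,\pi]^2 .
$$

With $\ell=\log(n/\log p)$, it follows that

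$$
\log(r^2F)=(\ell-w^2\|\omega\|^2/2)_++O(1)
$$

uniformly in $\omega$. The main term is $5w^2$-Lipschitz on the torus. Adding a constant to it gives a function $h=\log F+O(1)$ that is admissible in Theorem 2.

For $0\le\ell\le\pi^2w^2/2$, the main term integrates to $\ell^2/(4\pi w^2)$. By Theorems 1(a) and 2(a), the transition for convex supports occurs at $\ell^2/(4\pi w^2)=\gamma\log p+O(1)$. This value of $\ell$ lies in the stated range because $w^2/\log p\to\infty$.

Now fix $\delta\in(0,1)$. If $\ell\sim(1-\delta)\pi^2w^2$, the main term vanishes near the corners of $[-\pi,\pi]^2$. So $\int e^{-h}\ge c_\delta r^2$, and Theorem 2(b) applies. If $\ell\sim(1+\delta)\pi^2w^2$, then $\eta_{\rm ari}^2\le Cr^2e^{-\delta w^2}=o(\eta^2)$, and Theorem 1(b) applies. ∎

### A.5 Proof of Theorem 3

Put $W_j=e^{-(1+\kappa)\|s_j\|^2}\in[c,1]$, so that $\Sigma_{jk}=W_jW_ke^{2\kappa\langle s_j,s_k\rangle}$. For $u_j=W_jv_j$, expanding the exponential gives

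$$
\|v\|_\Sigma^2=\sum_{\alpha\in\mathbb N^d}\frac{(2\kappa)^{|\alpha|}}{\alpha!}M_\alpha(u)^2,\qquad M_\alpha(u)=\sum_ju_js_j^\alpha. \tag{4}
$$

*Step 1: upper bound for hulls.* Since $\lambda_{\max}(\Sigma)\le p$, Assumption 1 holds with $\sigma$ replaced by $\max(1,r\sqrt p)$. Then $t\ge np^{-2\nu-3}$. Put $N=\lceil a(p\log p)^{1/(d+1)}\rceil$ for a large constant $a$, so that $N=o(m)$. Suppose that $\log n\ge C'N\log N$ with $C'$ large.

Let $v$ be supported on $A$ with $v^TTv\le1$. Then $\|u\|_2\le r$ and $\|v\|_\Sigma\le t^{-1/2}$. Consider $U(\zeta)=\sum_ju_je^{\mathrm i\langle\zeta,s_j\rangle}$ for $\|\zeta\|_1\le N/e^2$, and expand each exponential up to degree $N-1$.

The remainder is at most $\|u\|_1(N/e^2)^N/N!\le\sqrt p\,re^{-N}$. By (4) and the Cauchy–Schwarz inequality, the polynomial part is at most

$$
\|v\|_\Sigma\Big\{\sum_{k<N}\frac{(\|\zeta\|_2^2/2\kappa)^k}{k!}\Big\}^{1/2}\le t^{-1/2}e^{CN\log N}\le re^{-N}.
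$$

Now $|U(\zeta)|=|\hat u(2\zeta/(m-1))|$. Hence $|\hat u|\le re^{-N/2}$ on a set $\Omega_0\subset\mathbb T^d$ of measure at least $cN^d/p$.

Apply Lemma 1(a) to $u$ with the weight $F_0$ that equals $e^N$ on $\Omega_0$ and one elsewhere. We have $\int|\hat u|^2F_0\le2r^2$. So at every vertex $j$ of $A$,

$$
v_j^2\le Cr^2\exp(-cN^{d+1}/p)\le Cr^2p^{-ca^{d+1}} .
$$

Since $r/\eta\le p^{2\nu}$, this is at most $\eta^2/C_0$ when $a$ is large. Proposition 1(a) applies.

*Step 2: upper bound for arbitrary supports.* Consider the tensor-product Lagrange polynomial of the grid point $s_j$. It has degree less than $m$ in each variable, and its coefficients have absolute sum at most $m^{dm}$. It expresses $u_j$ as a combination of moments $M_\alpha(u)$, so (4) gives $|v_j|\le e^{Cm\log m}\|v\|_\Sigma$. Thus $\mathcal E(V,j)\le e^{Cm\log m}/t$. Proposition 1(b) applies once $\log n\ge C'm\log m$.

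*Step 3: a two-point bound.* Let $N\ge p^{c}$. Suppose we have a set $S_0$, a voxel $j\notin S_0$, and a vector $u$ supported on $S_0\cup\{j\}$ such that

$$
u_j=1,\qquad \|u\|_2^2\le\sqrt p,\qquad M_\alpha(u)=0\ \text{ for }|\alpha|\le N. \tag{5}
$$

Put $v_k=W_ju_k/W_k$. Then $v_j=1$, and $\|v\|_2\le\sqrt p$ for large $p$. With $v^\pm$ the positive and negative parts of $v$, define

$$
\beta^0=\eta(1_{S_0}+v^-),\qquad \beta^1=\eta(1_{S_0}+v^+).
$$

These nonnegative vectors lie in $\mathcal B(\eta,r)$, have supports $S_0$ and $S_0\cup\{j\}$, and differ by $\eta v$. By (4) and (5),

$$
\|v\|_\Sigma^2\le\|u\|_1^2\sum_{k>N}\frac{(2\kappa d)^k}{k!}\le p^{3/2}e^{-(N\log N)/2}.
$$

Take standard Gaussian errors. If $\log n\le(N\log N)/4$, the Kullback–Leibler divergence $n\eta^2\|v\|_\Sigma^2/2$ tends to zero. By Pinsker's inequality, no estimator succeeds with probability $2/3$ under both vectors.

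*Step 4: lower bound for arbitrary supports.* Along one grid line, let $u$ have the entries $(-1)^k\binom{m-1}k$, $0\le k<m$, divided by an entry of largest modulus. Let $j$ be the position of that entry, and put $S_0=V\setminus\{j\}$. Since $\|u\|_2^2\le m\le\sqrt p$, condition (5) holds with $N=m-2$.

*Step 5: lower bound for convex supports.* Now put $N=\lfloor a(p\log p)^{1/(d+1)}\rfloor$ for a small constant $a$. Define

$$
\varphi_k=(s_k^\alpha)_{|\alpha|\le N},\qquad G_A=\sum_{k\in A}\varphi_k\varphi_k^T,\qquad V'=\{k\in V:k_1\le m/2\}.
$$

These matrices have order at most $(N+1)^d$. The matrix $G_{V'}$ is positive definite, because $V'$ is a product grid with more than $N$ points in each direction.

Let $P$ be a polynomial of degree at most $N$. On each grid line parallel to the first axis, interpolate $P$ at the indices $\Delta,2\Delta,\dots,(N+1)\Delta$, where $\Delta=\lfloor m/(2N+2)\rfloor\ge m/(8N)$. These nodes lie in $V'$. On that line, the Lagrange basis polynomials have absolute sum at most

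$$
\sum_{k=0}^N\frac{m^N}{\Delta^Nk!\,(N-k)!}=\frac{(2m/\Delta)^N}{N!}\le(16e)^N .
$$

Hence $G_V\preceq m(16e)^{2N}G_{V'}$, and so $\det G_V/\det G_{V'}\le\exp(CN^{d+1})$.

Order $V$ lexicographically, so that $V'$ is an initial segment. Let $G_{<j}$ be the matrix $G_A$ for the set $A$ of predecessors of $j$. The matrix determinant lemma gives

$$
\frac{\det G_V}{\det G_{V'}}=\prod_{j\notin V'}\big(1+\varphi_j^TG_{<j}^{-1}\varphi_j\big).
$$

There are at least $p/2$ factors. So for some $j\notin V'$, and for small $a$,

$$
1+\varphi_j^TG_{<j}^{-1}\varphi_j\le\exp(2CN^{d+1}/p)\le\sqrt p .
$$

Let $S_0$ be the set of predecessors of this $j$. Put $u_j=1$ and $u_k=-\varphi_k^TG_{<j}^{-1}\varphi_j$ for $k\in S_0$, with zeros elsewhere. Then $\sum_ku_k\varphi_k=0$ and $\|u\|_2^2=1+\varphi_j^TG_{<j}^{-1}\varphi_j$, so (5) holds.

Both $S_0$ and $S_0\cup\{j\}$ are convex, since lexicographic half-spaces of $\mathbb R^d$ are convex. Step 3 gives $\log n^*_{\rm cvx}\ge(N\log N)/4$, and $\log N\asymp\log p$. ∎
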